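# A Dichotomy for Linearly Coupled Nonexpansive Equations and the Sharp Step-Size Range for the General System of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $T_i(a_iz)=b_iz$, $i=1,\dots,m$, in real Hilbert spaces. The $T_i$ are arbitrary, mutually unrelated nonexpansive mappings, known through their values, and $a_iz$, $b_iz$ are fixed scalar combinations of finitely many unknown vectors. We determine all coefficient patterns for which some iterative method solves every solvable instance. They are exactly the patterns whose solution set is always connected, and a finite matrix test recognizes them. For these patterns an explicit hybrid steepest-descent algorithm converges strongly, and an $\varepsilon$-solution of bounded norm costs a number of evaluations polynomial in $1/\varepsilon$, in any dimension. For every other pattern no deterministic method converges, even weakly, on all solvable instances in $\ell^2$, and for small $\varepsilon$ that cost is exponential in the dimension. We also treat the general system of variational inequalities with steps $\nu_j$ and $\zeta_j$-inverse-strongly monotone mappings defined on $\ell^2$. A convergent deterministic method exists if and only if $\nu_1/\zeta_1+\nu_2/\zeta_2\le4$. For mappings that are only monotone and Lipschitzian, none exists for any steps.

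## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. A mapping is *nonexpansive* if it is 1-Lipschitzian. A mapping $F$ is *$\zeta$-inverse-strongly monotone* ($\zeta$-ism) if $\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2$ for all $x,y$, that is, if $I-2\zeta F$ is nonexpansive. The variational inequality problem $\mathrm{VI}(C,F)$ asks for $x\in C$ with

$$\langle Fx,z-x\rangle\ge0,\qquad\forall z\in C.\tag{1}$$

Given $F_1,F_2:H\to H$ and $\nu_1,\nu_2>0$, the general system of variational inequalities (GSVI) asks for $(x,y)\in C\times C$ with

$$\langle\nu_1F_1y+x-y,z-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,z-y\rangle\ge0,\qquad\forall z\in C.\tag{2}$$

It is due to Ceng, Wang and Yao [2], and to Verma [3] when $F_1=F_2$. It is usually treated through the following reformulation.

**Proposition CWY** (see [2]). *A pair $(x,y)$ solves (2) if and only if $y=P_C(I-\nu_2F_2)x$ and $x$ is a fixed point of*

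$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).\tag{3}$$

*If $F_j$ is $\zeta_j$-ism and $\nu_j\le2\zeta_j$ for $j=1,2$, then $G$ is nonexpansive.*

Our starting point is [1], where the GSVI is combined with equilibrium problems, variational inequalities, a convex minimization problem and countably many fixed point problems. Theorem 20(i) of [1] proves that a hybrid algorithm converges strongly to the solution of a strongly monotone variational inequality over the common solution set. Its hypotheses include $\nu_j<2\zeta_j$ and a condition $\|x_n-y_n\|\to0$ on the iterates.

A large literature proceeds in this way: it couples several problems, imposes sufficient conditions, and designs an algorithm for that coupling. We ask which couplings can be solved at all.

Fix real $m\times k$ matrices $A,B$ with rows $a_i,b_i$. For $z\in H^k$ write $a_iz=\sum_la_{il}z_l$, and likewise $b_iz$. The *coupled fixed point system* (CFPS) with *pattern* $(A,B)$ asks for $z\in H^k$ such that

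$$T_i(a_iz)=b_iz,\qquad i=1,\dots,m.\tag{4}$$

An *instance* is a choice of nonexpansive mappings $T_1,\dots,T_m:H\to H$. Its solution set is denoted by $\Omega$. No relation between $k$ and $m$ is assumed.

If $\mathcal A$ is maximal monotone and $F$ is $\zeta$-ism, then

$$\begin{aligned}u\in\mathcal Ax&\iff\big(2(I+\mathcal A)^{-1}-I\big)(x+u)=x-u,\\ u=Fx&\iff(I-2\zeta F)x=x-2\zeta u.\end{aligned}\tag{5}$$

Averaged and Lipschitzian mappings can be rewritten similarly, and compositions are handled by naming the intermediate points. So every finite system built from such operators, sums and scalar multiples has the form (4).

**Problem 1.** For which patterns is there a method that evaluates the $T_i$ and converges to a solution of (4) whenever one exists?

**Problem 2.** For which steps $\nu_1,\nu_2$ is there such a method for the GSVI? Can inverse-strong monotonicity be weakened to monotonicity and Lipschitz continuity, as Korpelevich [4] did for (1)?

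The closest earlier work known to us is of three kinds. Composition rules for averaged and conically averaged mappings enlarge the parameter ranges of particular iterations [5–7]. Gram matrix methods compute the exact contraction factor of a given splitting algorithm [8]. In robust control, the scaled small gain condition is necessary as well as sufficient for the stability of a feedback loop with structured time-varying uncertainty [9, 10]. These results concern a given iteration or loop, whereas Problem 1 ranges over all methods.

In this paper we solve both problems. Theorem 13 divides all patterns into two classes, in the spirit of Schaefer's dichotomy for Boolean constraints [11]. One algorithm handles the whole first class. On the second class every deterministic method fails, even if nested limits are allowed and all the data come from convex functions. Theorems 15 and 16 show that the exact range for the GSVI is $\nu_1/\zeta_1+\nu_2/\zeta_2\le4$, and they answer the second question of Problem 2 in the negative.

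## 2. Preliminaries

Products of Hilbert spaces carry the usual Hilbert norm, and real matrices act on them in the obvious way. For $u\in\mathbb R^k$ and a vector $t$ we write $u\otimes t=(u_1t,\dots,u_kt)$. Put

$$r_i(z)=b_iz-T_i(a_iz),\qquad q_i(w)=\|a_iw\|^2-\|b_iw\|^2,\tag{6}$$

and $r=(r_1,\dots,r_m)$. Then $q_i(w)=\operatorname{tr}(Q_i\Gamma)$, where $Q_i=a_i^{\mathsf T}a_i-b_i^{\mathsf T}b_i$ and $\Gamma$ is the Gram matrix of $w_1,\dots,w_k$. Every positive semidefinite $k\times k$ matrix is the Gram matrix of $k$ vectors of $\mathbb R^k$.

*Definition 1.* (a) An index $i$ is *slack* if some $w\in(\mathbb R^k)^k$ satisfies $q_j(w)\ge0$ for all $j$ and $q_i(w)>0$.

(b) A set $J$ of indices is *removable* if there are a matrix $Z\in\mathbb R^{k\times J}$, weights $\omega_j>0$ and $\vartheta\in[0,1)$ such that, for all $\xi\in\mathbb R^J$,

$$a_iZ\xi=b_iZ\xi=0\quad(i\notin J),\qquad b_jZ\xi=\xi_j\quad(j\in J),\tag{7}$$

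$$\sum_{j\in J}\omega_j|a_jZ\xi|^2\le\vartheta^2\sum_{j\in J}\omega_j|\xi_j|^2.\tag{8}$$

The empty set is removable.

(c) The pattern is *regular* if some removable set contains every slack index.

The difference $w$ of two solutions satisfies $q_j(w)\ge0$ for all $j$. Thus $i$ is slack when $T_i$ can strictly shorten the distance between its arguments at two solutions. A removable set consists of equations that can be solved last, by Banach's principle, without disturbing the others. Expanding in an orthonormal basis shows that (7) and (8) also hold for $\xi\in H^J$. Regularity is a semialgebraic condition on $(A,B)$, so it is decidable for rational patterns.

*Definition 2.* A *finite procedure* evaluates the data at finitely many points and returns a point. Each evaluation point, the decision to stop, and the output are arbitrary functions of the earlier answers. No continuity or computability is required.

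A *method of height $l$* is a family of finite procedures $x_{n_1,\dots,n_l}$, as in [12]. It *solves* an instance if the iterated weak limit $\lim_{n_1}\cdots\lim_{n_l}x_{n_1,\dots,n_l}$ exists and is a solution. An ordinary deterministic iterative algorithm has height one.

The *task* $\mathrm P(K,\varepsilon)$ is the following: given an instance with a solution of norm at most 1, return $x$ with $\|x\|\le K$ and $\|r(x)\|\le\varepsilon$.

We use five known facts.

**Lemma 3** (see [13, 14]). *Let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $0<\mu<2\eta/\kappa^2$. Put $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\in(0,1]$. Then $I-\alpha\mu F$ is $(1-\alpha\tau)$-Lipschitzian for $\alpha\in(0,1]$.*

**Lemma 4** (see [14]). *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_ne_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup e_n\le0$. Then $s_n\to0$.*

**Lemma 5** (see [15, Theorem 18.15]). *If $f\in C^1(H)$ and $0\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2$ for all $x,y$, then $\nabla f$ is $(1/L)$-ism.*

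Applying this to $I+T$ shows that a continuous gradient $T$ with $|\langle Tx-Ty,x-y\rangle|\le\|x-y\|^2$ is nonexpansive. By Moreau's theorem [16], $(I+T)/2$ is then the proximal mapping of a convex function. We call an instance *proximal* if every $T_i$ is a gradient.

**Lemma 6** (see [17, Corollary 2.6.7]). *Let $f,g\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $f=0$ wherever $g=0$. Then $f^{p+1}\le cg$ for some integer $p\ge0$ and some $c\ge1$.*

**Lemma 7** (see [18, 27.1]). *A tree is a set of finite sequences of natural numbers that is closed under initial segments. In the space of trees with the product topology, the set of trees having an infinite branch is not Borel.*

The next two lemmas give a certificate for each side of the dichotomy.

**Lemma 8.** *Let the removable set $J$ contain all slack indices. Then there are $c\ge1$ and $p\ge0$ with the following property. For every $\delta\in(0,1]$ there are weights $\lambda_i\in[1,c\delta^{-p}]$, $i\notin J$, such that in every Hilbert space*

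$$\sum_{i\notin J}\lambda_iq_i(w)\le\delta\|w\|^2,\qquad\forall w\in H^k.\tag{9}$$

*Proof.* Suppose that $q_i(w)\ge0$ for all $i\notin J$, and put $w'=w-Z(b_jw)_{j\in J}$. For $j\in J$, (7) gives $b_jw'=0$, so $q_j(w')\ge0$. For $i\notin J$ it gives $q_i(w')=q_i(w)$. No such $i$ is slack, so $q_i(w)=0$ for all $i\notin J$.

Let $\Sigma$ be the set of positive semidefinite $k\times k$ matrices of trace one. For $\Gamma\in\Sigma$ let $f(\Gamma)$ and $g(\Gamma)$ be the sums over $i\notin J$ of the positive and of the negative parts of $\operatorname{tr}(Q_i\Gamma)$. We have just shown that $g=0$ implies $f=0$. Take $c,p$ from Lemma 6 and put $\Lambda=c\delta^{-p}$. At each $\Gamma$, either $f\le\delta$ or $f\le\delta^{-p}f^{p+1}\le\Lambda g$. The minimax theorem gives

$$\min_{1\le\lambda_i\le\Lambda}\ \max_{\Gamma\in\Sigma}\sum_{i\notin J}\lambda_i\operatorname{tr}(Q_i\Gamma)=\max_{\Sigma}\,(f-\Lambda g)\le\delta .$$

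This is (9). ∎

**Lemma 9.** *If the pattern is not regular, then some slack index $i$ has the following property. For every $\varepsilon>0$ there are $u,v\in(\mathbb R^{2m})^m$ with*

$$\|v_j\|\le\|u_j\|\ \text{ for all }j,\qquad\|u_i\|=1,\qquad\|B^{\mathsf T}u-A^{\mathsf T}v\|\le\varepsilon.\tag{10}$$

*Proof.* The set $S$ of slack indices is nonempty. Suppose that no $i\in S$ has the property. By homogeneity there is $c>0$ such that

$$\sum_{i\in S}\|u_i\|^2\le c\|B^{\mathsf T}u-A^{\mathsf T}v\|^2\quad\text{whenever }\|u_j\|^2-\|v_j\|^2\ge0\text{ for all }j.$$

All these expressions are linear in the Gram matrix of $(u,v)$, which ranges over the positive semidefinite cone. The constraints hold strictly when $v=0$ and all $u_j\ne0$. The Lagrange multiplier theorem therefore gives $\mu_j\ge0$ such that

$$\sum_{i\in S}u_i^2+\sum_j\mu_j(u_j^2-v_j^2)\le c|B^{\mathsf T}u-A^{\mathsf T}v|^2,\qquad\forall u,v\in\mathbb R^m.$$

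Let $\mu_j'=\mu_j+1$ for $j\in S$ and $\mu_j'=\mu_j$ otherwise. Put $J=\{j:\mu'_j>0\}\supset S$ and $D=\operatorname{diag}(\sqrt{\mu_j'})_{j\in J}$. Then

$$|Du_J|^2\le|Dv_J|^2+c|B^{\mathsf T}u-A^{\mathsf T}v|^2.\tag{11}$$

Hence $\big(Dv_J,\sqrt c\,(B^{\mathsf T}u-A^{\mathsf T}v)\big)\mapsto Du_J$ is a well-defined linear map of norm at most 1. Extend it by zero on the orthogonal complement of its domain. We obtain matrices $U,V$ with $UU^{\mathsf T}+VV^{\mathsf T}\preceq I$ and

$$Du_J=UDv_J+\sqrt c\,V(B^{\mathsf T}u-A^{\mathsf T}v),\qquad\forall u,v\in\mathbb R^m.$$

Set $Z=\sqrt c\,V^{\mathsf T}D^{-1}$. Take the inner product with $D^{-1}\xi$ and compare the coefficients of $u$ and $v$. This gives (7), together with $(AZ\xi)_J=DU^{\mathsf T}D^{-1}\xi$. Therefore

$$|D^{-1}(AZ\xi)_J|^2\le|D^{-1}\xi|^2-|Z\xi|^2/c.$$

By (7), $Z$ is injective, so (8) holds with $\omega_j=1/\mu_j'$ and some $\vartheta<1$. Thus $J$ is removable and the pattern is regular, a contradiction. ∎

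A $C^1$ function $\psi$ on a Hilbert space $X$ is called *admissible* if $0\le\psi\le1$, $\|\nabla\psi\|\le1$ and $\nabla\psi$ is nonexpansive. Fix a smooth function $\chi(t)=\chi_0(\|t\|^2)$ with values in $[0,1]$, equal to 1 for $\|t\|\le1/4$ and to 0 for $\|t\|\ge1/2$. Its first two derivatives are bounded by a constant $c_\chi\ge1$ that does not depend on $X$.

**Lemma 10.** *Let $H$ be separable and fix a mapping $\Pi:H\to\ell^2$. Suppose that each admissible $\psi$ on $\ell^2$ is assigned a problem, with data defined on $H$ and unknown in $H^k$, such that:*

*(a) the values of the data at $s\in H$ are determined by $s$, $\psi(\Pi s)$ and $\nabla\psi(\Pi s)$;*

*(b) the solutions are the zeros of a continuous residual, whose value at each point is returned by a finite procedure;*

*(c) the problem is solvable if $\psi$ has a zero in the unit ball, and unsolvable if $\psi$ has no zero.*

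*Then no method of any height solves all the solvable problems of this family.*

*Proof.* Let $(e_\sigma)$ be an orthonormal family in $\ell^2$ indexed by the nonempty finite sequences. For $\sigma$ of length $n$ put $t_\sigma=\sum_{l=1}^n10^{-l}e_{\sigma|l}$, and let $\mathbb B_\sigma$ be the closed ball with centre $t_\sigma$ and radius $10^{-n}/2$. The function $\chi_\sigma(t)=\chi(10^n(t-t_\sigma))$ is supported in $\mathbb B_\sigma$.

Distinct centres of level $n$ are at least $\sqrt2\cdot10^{-n}$ apart, so the balls of one level are uniformly separated. If $\sigma'$ extends $\sigma$ by one term, then $\mathbb B_{\sigma'}$ lies within $0.15\cdot10^{-n}$ of $t_\sigma$, so $\chi_\sigma=1$ on $\mathbb B_{\sigma'}$. For a tree $\mathcal T$ define

$$\psi_{\mathcal T}=c_\chi^{-1}\sum_{n\ge1}200^{-n}\Big(1-\sum_{\sigma\in\mathcal T,\ |\sigma|=n}\chi_\sigma\Big).\tag{12}$$

The $n$th bracket has values in $[0,1]$, and its first two derivatives are bounded by $c_\chi100^n$. Hence $\psi_{\mathcal T}$ is admissible.

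For fixed $t$, the sequences $\sigma$ with $t\in\mathbb B_\sigma$ form a chain. If $\psi_{\mathcal T}(t)=0$, this chain is an infinite branch of $\mathcal T$. Conversely, the balls along an infinite branch meet in a zero of $\psi_{\mathcal T}$ of norm less than 1. By (c), the problem assigned to $\psi_{\mathcal T}$ is solvable exactly when $\mathcal T$ has an infinite branch.

The pair $(\psi_{\mathcal T}(t),\nabla\psi_{\mathcal T}(t))$ depends only on how many members of the chain of $t$ belong to $\mathcal T$. As a function of $\mathcal T$, it therefore takes countably many values, each on a Borel set. By (a) and induction, the same holds for the first $n$ answers received by any finite procedure. So the output of the procedure is a Borel function on the Borel set of trees where it stops.

In a separable space, a sequence of Borel functions converges weakly on a Borel set, and its limit is Borel there. Hence the iterated limit of a method is a Borel function with Borel domain. The residual is Borel in $\mathcal T$ and continuous in the point, so it is jointly Borel. Consequently the set of trees whose problem the method solves is Borel. If the method solved every solvable problem, this would contradict Lemma 7. ∎

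## 3. Strong Convergence Criteria for the CFPS

In this section we give the algorithm for regular patterns, show that all other patterns are unsolvable, and combine the two results.

**Theorem 11.** *Let the removable set $J$, with matrix $Z$, contain all slack indices. Let $F:H^k\to H^k$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $0<\mu<2\eta/\kappa^2$. With $p$ from Lemma 8 put*

$$\beta_n=n^{-1/(2p+1)},\qquad\theta_n=\Big(2+2\sum_{i\notin J}\lambda_{i,n}|b_i|^2\Big)^{-1},\qquad\alpha_n=\theta_n\beta_n,\tag{13}$$

*where $\lambda_{i,n}$ are the weights of Lemma 8 for $\delta=\beta_n^2$. Starting from any $z_1\in H^k$ and $\xi_1\in H^J$, define*

$$\begin{aligned}x_n&=z_n+Z\xi_n,\\ y_n&=z_n-\theta_n\sum_{i\notin J}\lambda_{i,n}\,b_i^{\mathsf T}r_i(x_n),\\ z_{n+1}&=y_n-\alpha_n\mu Fy_n,\\ \xi_{n+1}&=\xi_n-(r_j(x_n))_{j\in J}.\end{aligned}\tag{14}$$

*Assume that $\Omega\ne\emptyset$, and let $\Omega'=\{z:r_i(z)=0\text{ for all }i\notin J\}$. Then:*

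*(i) $\Omega'$ is closed and convex, and $\Omega$ is a Lipschitz retract of $\Omega'$.*

*(ii) $z_n$ converges strongly to the unique solution $z^*$ of $\mathrm{VI}(\Omega',F)$, and $x_n$ converges strongly to a point of $\Omega$. If no index is slack, one may take $J=\emptyset$, and then $x_n=z_n$ and $\Omega'=\Omega$.*

*(iii) There is $K$ such that, for every $\varepsilon\in(0,1]$, a finite procedure performs $\mathrm P(K,\varepsilon)$ with $O(\varepsilon^{-2p-2})$ evaluations. Both $K$ and the implied constant depend only on the pattern.*

*Proof.* Sums over $i$ run over $i\notin J$. The proof has five steps.

*Step 1. The set $\Omega'$ is convex, and a demiclosedness principle holds.*

Let $z,z'\in H^k$ and put $w=z-z'$ and $d_i=r_i(z)-r_i(z')$. Nonexpansiveness of $T_i$ says that $\|b_iw-d_i\|^2\le\|a_iw\|^2$. Expanding and using weights that satisfy (9), we obtain

$$\sum_i\lambda_i\|d_i\|^2\le2\sum_i\lambda_i\langle d_i,b_iw\rangle+\delta\|w\|^2.\tag{15}$$

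Let $z$ be a convex combination of $z',z''\in\Omega'$. Form the same convex combination of (15) for $(z,z')$ and for $(z,z'')$. The inner products cancel, leaving $\sum_i\|r_i(z)\|^2\le\delta\|z'-z''\|^2$. Since $\delta$ is arbitrary, $z\in\Omega'$. Closedness follows from continuity.

Now let $z'_n\rightharpoonup z$ and $r_i(z_n')\to0$ for all $i\notin J$. Passing to the limit in (15) with $\delta$ fixed gives $\sum_i\|r_i(z)\|^2\le\delta\sup_n\|z-z_n'\|^2$. Again $z\in\Omega'$.

*Step 2. The equations in $J$ can be solved last.*

Give $H^J$ the norm $\|\xi\|_\omega^2=\sum_j\omega_j\|\xi_j\|^2$. By (7),

$$\Phi(z,\xi):=\xi-(r_j(z+Z\xi))_{j\in J}=\big(T_j(a_jz+a_jZ\xi)-b_jz\big)_{j\in J}.$$

By (8) there is $c_1$, depending only on the pattern, such that

$$\|\Phi(z,\xi)-\Phi(z',\xi')\|_\omega\le\vartheta\|\xi-\xi'\|_\omega+c_1\|z-z'\|.\tag{16}$$

So $\Phi(z,\cdot)$ has a unique fixed point $\xi(z)$. The mapping $\xi(\cdot)$ is $c_1/(1-\vartheta)$-Lipschitzian and vanishes on $\Omega$. Also $r_i(z+Z\xi)=r_i(z)$ for $i\notin J$. Hence $z\mapsto z+Z\xi(z)$ retracts $\Omega'$ onto $\Omega$. This proves (i).

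*Step 3. We estimate one correction.*

Given weights satisfying (9), put

$$\theta=\Big(2+2\sum_i\lambda_i|b_i|^2\Big)^{-1},\qquad g=\sum_i\lambda_ib_i^{\mathsf T}r_i(z),\qquad\rho=\sum_i\lambda_i\|r_i(z)\|^2.$$

The Cauchy–Schwarz inequality gives $\theta\|g\|^2\le\rho/2$. For $\bar z\in\Omega'$, (15) reads $\rho\le2\langle g,z-\bar z\rangle+\delta\|z-\bar z\|^2$. Therefore

$$\|z-\theta g-\bar z\|^2\le(1+\theta\delta)\|z-\bar z\|^2-\theta\rho/2.\tag{17}$$

*Step 4. We prove (ii).*

By Step 1, $z^*$ exists and is unique. Lemma 8 gives $\theta_n\ge c_2\beta_n^{2p}$ for some $c_2>0$. Thus $c_2/n\le\alpha_n\le\beta_n/2$, so $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Let $\tau$ be as in Lemma 3, and consider $n$ so large that $\beta_n\le\tau/2$. Then $(1-\alpha_n\tau)(1+\theta_n\beta_n^2)\le1-\alpha_n\tau/2$. Since $r_i(x_n)=r_i(z_n)$ for $i\notin J$, Lemma 3 and (17) yield

$$\|z_{n+1}-z^*\|\le(1-\alpha_n\tau/2)\|z_n-z^*\|+\alpha_n\mu\|Fz^*\|.$$

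Hence $\{z_n\}$ and $\{y_n\}$ are bounded.

Put $\rho_n=\sum_i\lambda_{i,n}\|r_i(z_n)\|^2$. Using also $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and $1-\alpha_n\tau\ge1/2$, we get

$$\begin{aligned}\|z_{n+1}-z^*\|^2&\le(1-\alpha_n\tau/2)\|z_n-z^*\|^2+\alpha_ne_n,\\ e_n&=2\mu\langle Fz^*,z^*-z_{n+1}\rangle-\frac{\rho_n}{4\beta_n}.\end{aligned}\tag{18}$$

Suppose that $e_n\ge e>0$ along a subsequence. Along it $\rho_n=O(\beta_n)\to0$. So $r_i(z_n)\to0$ for $i\notin J$, and $\|y_n-z_n\|^2\le\theta_n\rho_n/2\to0$, whence $z_{n+1}-z_n\to0$. By Step 1, along a further subsequence $z_{n+1}\rightharpoonup\hat z\in\Omega'$. This gives $e\le2\mu\langle Fz^*,z^*-\hat z\rangle\le0$, which is absurd.

Thus $\limsup e_n\le0$, and Lemma 4 gives $z_n\to z^*$. By (16),

$$\|\xi_{n+1}-\xi(z^*)\|_\omega\le\vartheta\|\xi_n-\xi(z^*)\|_\omega+c_1\|z_n-z^*\|.$$

Hence $x_n\to z^*+Z\xi(z^*)\in\Omega$.

*Step 5. We prove (iii).*

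Let $\bar z\in\Omega$ with $\|\bar z\|\le1$, and fix the weights for $\delta=\varepsilon^2/32$. Starting at $z=0$, replace $z$ by the projection of $z-\theta g$ onto the unit ball for as long as $\rho>\varepsilon^2/2$. By (17), each step lowers $\|z-\bar z\|^2$ by at least $\theta(\varepsilon^2/4-4\delta)=\theta\varepsilon^2/8$. So at most $8/(\theta\varepsilon^2)=O(\varepsilon^{-2p-2})$ steps occur.

Now keep $z$ fixed and iterate $\Phi(z,\cdot)$ from $\xi=0$. Since $\xi(\bar z)=0$, we have $\|\xi(z)\|_\omega\le2c_1/(1-\vartheta)$. The points $z+Z\xi$ are therefore bounded by a constant $K$ depending only on the pattern. Their residuals with indices in $J$ are differences of consecutive iterates, and so have joint norm at most $\varepsilon/\sqrt2$ after $O(\log(2/\varepsilon))$ steps. The other residuals do not change. ∎

**Theorem 12.** *Suppose that the pattern is not regular. Then:*

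*(i) some proximal instance in $\ell^2$ has a disconnected solution set;*

*(ii) no method of any height solves all solvable proximal instances in $\ell^2$;*

*(iii) for every $K$ there are $\varepsilon,c>0$ such that, for all large $d$, any randomized procedure that performs $\mathrm P(K,\varepsilon)$ with probability at least $1/2$ on the proximal instances in $\mathbb R^d$ needs at least $c\,2^{d/k}$ evaluations in the worst case.*

*Proof.* We hide an arbitrary admissible equation $\psi(t)=0$ in the system. Slackness leaves room to insert $\psi$ into one mapping, and Lemma 9 prevents the other unknowns from compensating for it.

*Step 1. We construct the instance.*

If $a,b$ are Euclidean vectors with $0<|b|\le|a|$, then a symmetric matrix of norm $|b|/|a|$ maps $a$ to $b$: take a multiple of a reflection or of the identity. If $b=0$, take the zero matrix.

Let $i$ be the slack index of Lemma 9, and let $w$ be as in Definition 1(a), scaled so that $e=a_iw$ is a unit vector. Choose symmetric $k\times k$ matrices $S_j$ with

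$$S_j(a_jw)=b_jw,\qquad\|S_j\|\le1,\qquad\|S_i\|=1-\gamma<1.$$

Put $\varepsilon_n=\gamma2^{-n-1}$ for $n\ge1$, and let $(u^n,v^n)$ satisfy (10) with $\varepsilon=\varepsilon_n$. Choose symmetric matrices $L_j^n$ with $L_j^nu_j^n=v_j^n$ and $\|L_j^n\|\le1$.

Let $\psi$ be admissible on a Hilbert space $X$, and let $N\in\{1,2,\dots,\infty\}$. Put

$$H=X^k\oplus\bigoplus_{n=1}^N\mathbb R^{2m}.$$

For $s=(s^0,s^1,\dots)\in H$ let $\Pi s=\sum_le_ls^0_l\in X$, so that $\|\Pi s\|\le\|s^0\|$. Define

$$\varphi(s)=\psi(\Pi s)\sum_{n=1}^N\varepsilon_n\sin\langle u_i^n,s^n\rangle,\tag{19}$$

$$\begin{aligned}T_js&=\big(S_js^0,\ (L_j^ns^n)_n\big)\qquad(j\ne i),\\ T_is&=\big(S_is^0,\ ((1-2\varepsilon_n)L_i^ns^n)_n\big)+\nabla\varphi(s).\end{aligned}\tag{20}$$

All these mappings are continuous gradients, and $T_j$ is nonexpansive for $j\ne i$.

To treat $T_i$, write $\Delta$ for increments. Each of the two components of the gradient of $(t,\sigma)\mapsto\psi(t)\sin\sigma$ has increment at most $\|\Delta t\|+|\Delta\sigma|$. So the inner product of the gradient increment with $(\Delta t,\Delta\sigma)$ is at most $2(\|\Delta t\|^2+|\Delta\sigma|^2)$ in absolute value. It follows that

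$$|\langle\Delta(T_is),\Delta s\rangle|\le\Big(1-\gamma+2\sum_n\varepsilon_n\Big)\|\Delta s^0\|^2+\sum_n\|\Delta s^n\|^2\le\|\Delta s\|^2.$$

By Lemma 5, $T_i$ is nonexpansive, and (20) is a proximal instance.

*Step 2. Solutions correspond to zeros of $\psi$.*

Let $\psi(t)=0$ and put $z_l=(w_l\otimes t,0)$. Then $\Pi(a_iz)=t$ and $\nabla\varphi(a_iz)=0$. By the choice of the $S_j$, $z$ is a solution, and $\|z\|=\|w\|\,\|t\|$.

Conversely, let $z\in H^k$ be arbitrary, with components $z^n\in(\mathbb R^{2m})^k$. Put $t=\Pi(a_iz)$ and $\sigma_n=\langle u_i^n,a_iz^n\rangle$. Pairing the $n$th components of the residuals with $u^n$ gives

$$\sum_j\langle u_j^n,r_j(z)^n\rangle=\langle B^{\mathsf T}u^n-A^{\mathsf T}v^n,z^n\rangle+2\varepsilon_n\langle v_i^n,a_iz^n\rangle-\varepsilon_n\psi(t)\cos\sigma_n.$$

Divide by $\varepsilon_n$, and use (10) and $1-\cos\sigma_n\le|\sigma_n|\le|a_i|\,\|z^n\|$. We obtain, for every $n$,

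$$\psi(t)\le(1+3|a_i|)\|z^n\|+\varepsilon_n^{-1}\|u^n\|\,\|r(z)\|.\tag{21}$$

If $N=\infty$, then $\|z^n\|\to0$, so $r(z)=0$ forces $\psi(t)=0$. In this case the continuous linear map $z\mapsto\Pi(a_iz)$ sends $\Omega$ onto $\psi^{-1}(0)$.

*Step 3. We prove (i) and (ii).*

Take $N=\infty$. For separable $X$, the space $H$ is isometric to $\ell^2$. The choice $X=\mathbb R$, $\psi(t)=\frac12\sin^2t$ gives (i). The choice $X=\ell^2$ satisfies the hypotheses of Lemma 10 and gives (ii).

*Step 4. We prove (iii).*

Let $X=\mathbb R^l$ and $\varrho=1/\|w\|$. By comparison of volumes, the ball of radius $\varrho$ contains $2^l$ points $t_0$ at mutual distance at least $\varrho/2$. The open balls $U(t_0)$ of radius $\varrho/4$ about them are disjoint.

For a small $c_0>0$ independent of $l$, the functions $\psi_{t_0}(t)=c_0\big(1-\chi(2(t-t_0)/\varrho)\big)$ are admissible. Each vanishes at $t_0$, so its instance has a solution of norm at most 1. Outside $U(t_0)$ it equals $c_0$ and has zero gradient.

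Choose a finite $N$ with $(1+3|a_i|)K/\sqrt N\le c_0/3$. Then choose $\varepsilon$ with $\varepsilon\,\varepsilon_n^{-1}\|u^n\|\le c_0/3$ for all $n\le N$. A correct output $z$ has $\|z^n\|\le K/\sqrt N$ for some $n\le N$. By (21), it satisfies $\Pi(a_iz)\in U(t_0)$.

Take $l=\lfloor(d-2mN)/k\rfloor$, and pad $H$ to dimension $d$ with coordinates on which every $T_j$ acts as zero. Consider a procedure with at most $Q$ evaluations. Fix its random seed and run it, for at most $Q$ evaluations, on the instance with $\psi\equiv c_0$. Its evaluation points and its output single out at most $Q+1$ of the balls $U(t_0)$. For every other $t_0$ it receives the same answers and fails. Averaging over $t_0$ and the seed gives $(Q+1)2^{-l}\ge1/2$, which proves (iii). ∎

**Theorem 13** (dichotomy). *For every pattern, the following are equivalent.*

*(i) The pattern is regular.*

*(ii) For every instance, $\Omega$ is empty or connected.*

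*(iii) In every Hilbert space, some iterative algorithm converges strongly to a solution of every solvable instance.*

*(iv) Some method of finite height solves all solvable proximal instances in $\ell^2$.*

*(v) For some $K$, the task $\mathrm P(K,\varepsilon)$ can be performed with a number of evaluations polynomial in $1/\varepsilon$ and independent of $H$.*

*(vi) For some $K$ and each fixed $\varepsilon>0$, a randomized procedure performs $\mathrm P(K,\varepsilon)$ with probability at least $1/2$ on the proximal instances in $\mathbb R^d$, using $2^{o(d)}$ evaluations.*

*Moreover, $\Omega$ is convex for every instance if and only if no index is slack.*

*Proof.* By Theorem 11 with $F=I$, (i) implies (ii)–(vi). By Theorem 12, each of (ii)–(vi) fails when (i) fails.

If no index is slack, then $\Omega$ is convex by Theorem 11(i) with $J=\emptyset$. If $i$ is any slack index, choose $w,e,S_j,\gamma$ as in Step 1 of the preceding proof. On $H=\mathbb R^k$ let $T_j=S_j$ for $j\ne i$, and let $T_is=S_is+\gamma\operatorname{dist}(s,\{0,e\})\,e$. These mappings are nonexpansive. The points $0$ and $w$ are solutions, but $w/2$ is not. ∎

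For irreducible square systems, the theorem says that renorming the product space is the only way to obtain a convergent method.

**Corollary 14.** *Let $M$ be an irreducible real $m\times m$ matrix. The system $z_i=T_i\big(\sum_jM_{ij}z_j\big)$, $i=1,\dots,m$, satisfies the conditions of Theorem 13 if and only if $\|DMD^{-1}\|\le1$ in spectral norm for some positive diagonal matrix $D$.*

*Proof.* Here $A=M$ and $B=I$. The norm condition says that $\sum_i\lambda_iq_i\le0$ for some positive weights. If it holds, no index is slack.

Conversely, let a removable set $J$ contain all slack indices. By (7), $Z$ is the coordinate inclusion and $M_{ij}=0$ for $i\notin J$, $j\in J$. By irreducibility, $J$ is everything or is empty. In the first case (8) provides the weights.

In the second case, divide the weights of Lemma 8 by their maximum and let $\delta\to0$ along a suitable sequence. We obtain $\lambda\ge0$, $\lambda\ne0$, with $\sum_i\lambda_i(M\xi)_i^2\le\sum_i\lambda_i\xi_i^2$ for all $\xi$. If $\lambda_j=0$, then $M_{ij}=0$ whenever $\lambda_i>0$. Irreducibility therefore forces all weights to be positive. ∎

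## 4. Strong Convergence Criteria for the GSVI

Write $h_j=\nu_j/\zeta_j$. In [1], the equilibrium, variational inequality and minimization constraints are expressed as fixed point sets of nonexpansive mappings. They can thus be included among the $S_l$ below. The operator $\mu F-\gamma V$ of [1] is a special case of $F_0$.

**Theorem 15.** *Let $F_j:H\to H$ be $\zeta_j$-ism, with $h_1+h_2\le4$. Let $S_1,S_2,\dots$ be nonexpansive on $H$, and let $F_0:H\to H$ be Lipschitzian and strongly monotone. Assume that $\Omega_0=\operatorname{Fix}(G)\cap\bigcap_l\operatorname{Fix}(S_l)\ne\emptyset$. Then $\Omega_0$ is closed and convex. Moreover, an algorithm of the form (14), with finitely many evaluations per step, yields a sequence that converges strongly to the solution of $\mathrm{VI}(\Omega_0,F_0)$.*

*Proof.* Put $W=\sum_l2^{-l}S_l$. This mapping is nonexpansive and $\operatorname{Fix}(W)=\bigcap_l\operatorname{Fix}(S_l)$; see [19]. If $h_1=h_2=2$, apply Theorem 11 to the system $Gx=x$, $Wx=x$, which has no slack index.

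Otherwise take the unknown $z=(x,y,u,v)$ and the equations

$$\begin{aligned}(I-2\zeta_1F_1)y&=y-2\zeta_1u,\\ (I-2\zeta_2F_2)x&=x-2\zeta_2v,\\ (2P_C-I)(y-\nu_1u)&=2x-y+\nu_1u,\\ (2P_C-I)(x-\nu_2v)&=2y-x+\nu_2v,\\ Wx&=x.\end{aligned}\tag{22}$$

The first coordinates of the solutions form $\Omega_0$. Here $q_5=0$ and

$$\begin{aligned}q_1&=4\zeta_1\langle u,y-\zeta_1u\rangle,&q_2&=4\zeta_2\langle v,x-\zeta_2v\rangle,\\ q_3&=4\langle x,y-x-\nu_1u\rangle,&q_4&=4\langle y,x-y-\nu_2v\rangle.\end{aligned}$$

With $d=x-y$, completing the squares gives

$$h_1q_1+h_2q_2+q_3+q_4=-h_1\|2\zeta_1u+d\|^2-h_2\|2\zeta_2v-d\|^2-(4-h_1-h_2)\|d\|^2.\tag{23}$$

The right side is nonpositive, so no index is slack. Hence $\Omega_0$ is convex. It is closed by continuity.

Let $(x,y,u,v)$ now denote the difference of two solutions. Then all $q_i$ and all three terms on the right of (23) vanish. If $h_1+h_2<4$, this gives $d=0$. If $h_1+h_2=4$, then $h_1\ne2$, and substituting for $u$ and $v$ gives $0=q_3-q_4=2(h_1-2)\|d\|^2$. In both cases $d=u=v=0$.

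The mapping $F(x,y,u,v)=(F_0x+x-y,\ y-x,\ u,\ v)$ is Lipschitzian and strongly monotone. By the preceding paragraph, $\langle Fz^*,z-z^*\rangle=\langle F_0x^*,x-x^*\rangle$ for any two solutions $z,z^*$. By Theorem 11(ii), the first coordinates of the iterates converge strongly to the solution of $\mathrm{VI}(\Omega_0,F_0)$.

Finally, in either case replace $W$ at step $n$ by $W_n=\sum_{l\le n}2^{-l}S_l+2^{-n}I$. This mapping is nonexpansive and fixes $\Omega_0$, so (17) and (18) still hold. Since $W_n\to W$ uniformly on bounded sets, $\rho_n\to0$ still implies that the true residuals tend to zero. Step 4 of the proof of Theorem 11 therefore applies unchanged. ∎

In (22), two of the mappings coincide and come from a projection. Sharpness thus does not follow from Theorem 12 and needs its own construction. That construction also works with a bounded set $C$.

**Theorem 16.** *Let $\nu_1,\nu_2>0$, and consider either of the following classes of data:*

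*(i) each $F_j$ is a $\zeta_j$-ism gradient of a convex function, where $h_1+h_2>4$;*

*(ii) each $F_j$ is monotone and $L$-Lipschitzian, where $L>0$ is any fixed number.*

*Then there is a bounded closed convex set $C\subset\ell^2$ such that no method of any height solves every solvable GSVI on $C$ with data in the class. This remains true when $F_1$ is one suitable affine mapping, and $C$ and $F_1$ are known to the method.*

*Proof.* *Step 1. We choose planar data.*

For small $\phi>0$ put

$$u=(\cos\phi,\sin\phi),\qquad v=(\cos\phi,-\sin\phi),\qquad u^\perp=(-\sin\phi,\cos\phi).$$

In case (i), choose $d_j\in(0,h_j)$ with $d_1+d_2>4$, and let $M_1=\operatorname{diag}(0,d_1)$. In case (ii), put $\zeta_2=1/L$, choose any $d_2\in(0,h_2)$, and let $M_1=\nu_1L\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In both cases let $M_2=\operatorname{diag}(b,d_2)$, and define $\lambda$ and $b$ by

$$\lambda\langle u,(I-M_1)v\rangle=1,\qquad\langle v,(I-M_2)u\rangle=\lambda.\tag{24}$$

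The second equation reads $b\cos^2\phi=1+(d_2-2)\sin^2\phi-\lambda$.

In case (i), $1/\lambda=1+(d_1-2)\sin^2\phi$, so $b=(d_1+d_2-4)\phi^2+O(\phi^4)$. In case (ii), $1/\lambda=\cos2\phi+\nu_1L\sin2\phi$, so $b=2\nu_1L\phi+O(\phi^2)$. Fix $\phi\in(0,\pi/4)$ so small that $\lambda>0$ and $0<b<h_2$.

*Step 2. We construct the instance.*

Let $X=\ell^2$, with closed unit ball $\mathbb B$. The Kakutani-type mapping [20]

$$\mathcal Kt=\big(\tfrac12(1-\|t\|^2),t_1,t_2,\dots\big)$$

satisfies $\|\mathcal Kt\|=(1+\|t\|^2)/2$, so it maps $\mathbb B$ into itself. It has no fixed point: a fixed point would have equal coordinates and so be zero, whereas $\mathcal K0\neq0$.

Write $\xi\in X^2$ as $\xi=u\otimes t+u^\perp\otimes\tilde t$. For admissible $\psi$ put

$$\varphi(\xi)=\psi(t)\,\chi(\xi/8)\,\langle\tilde t,\mathcal Kt-t\rangle.$$

The product of the last two factors is bounded together with its first two derivatives. So $\nabla\varphi$ is bounded and Lipschitzian, uniformly in $\psi$. For $t\in\mathbb B$ we have $\nabla\varphi(u\otimes t)=u^\perp\otimes\psi(t)(\mathcal Kt-t)$.

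On $H=\mathbb R\oplus X^2$ define

$$\nu_1F_1(\sigma,\xi)=(R,\ M_1\xi),\qquad\nu_2F_2(\sigma,\xi)=(-R,\ M_2\xi+\varepsilon\nabla\varphi(\xi)),\tag{25}$$

where $R$ is chosen below. The mapping $F_1$ belongs to the required class. The eigenvalues of $M_2$ lie in $(0,h_2)$. By Lemma 5, for a small $\varepsilon>0$ independent of $\psi$, the mapping $F_2$ is a $\zeta_2$-ism gradient of a convex function. It therefore belongs to the class as well.

Let $C$ be the convex hull of the two sets

$$D_0=\{(0,u\otimes t):t\in\mathbb B\},\qquad D_1=\{(1,\lambda v\otimes t):t\in\mathbb B\}.$$

Both are convex and weakly compact, so $C$ is bounded and closed.

*Step 3. We determine the solutions.*

Put $g_1=\nu_1F_1y+x-y$ and $g_2=\nu_2F_2x+y-x$. Fix $R$, independent of $\psi$, so large that

$$\langle g_1,p_1-p_0\rangle>0>\langle g_2,p_1-p_0\rangle,\qquad\forall x,y\in C,\ p_0\in D_0,\ p_1\in D_1.$$

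The GSVI says that $x$ minimizes $\langle g_1,\cdot\rangle$ and $y$ minimizes $\langle g_2,\cdot\rangle$ over $C$. By the choice of $R$, this means that $x\in D_0$ and $y\in D_1$, and that they are minimizers over these sets.

Write $x=(0,u\otimes t)$ and $y=(1,\lambda v\otimes t')$. By (24), the condition on $x$ is $\langle t-t',s-t\rangle\ge0$ for all $s\in\mathbb B$, which means $t=t'$. By (24) and $\langle v,u^\perp\rangle=-\sin2\phi<0$, the condition on $y$ then becomes

$$\psi(t)\langle\mathcal Kt-t,s-t\rangle\le0,\qquad\forall s\in\mathbb B.$$

Taking $s=\mathcal Kt$ shows that this holds if and only if $\psi(t)=0$.

So the GSVI is solvable exactly when $\psi$ has a zero in $\mathbb B$. Now apply Lemma 10 with $\Pi(\sigma,\xi)=t$ and the residual $\big(x-P_C(y-\nu_1F_1y),\ y-P_C(x-\nu_2F_2x)\big)$. ∎

*Remark 17.* Two small examples illustrate Definition 1.

(a) For maximal monotone $\mathcal A_1,\mathcal A_2$, consider the system $0\in\mathcal A_1x$, $x\in\mathcal A_2y$. By (5) it reads $T_1x=x$, $T_2(y+x)=y-x$, so $q_1=0$ and $q_2=4\langle x,y\rangle$. Index 2 is slack, and neither $\{2\}$ nor $\{1,2\}$ is removable. Hence no method in $\ell^2$ finds a pair $(x,y)$ whenever one exists, even for subdifferentials.

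(b) The system $T_1x=2x$, $T_2y=y-x$ has no slack index and no nonempty removable set. No positive combination of $q_1=-3\|x\|^2$ and $q_2=2\langle x,y\rangle-\|x\|^2$ is nonpositive. Thus one cannot always take $\delta=0$ in (9), which is why the weights in (14) vary with $n$.

*Remark 18.* The results relate to earlier work as follows.

(a) Compared with [1, Theorem 20(i)], Theorem 15 needs no hypothesis on the iterates, and it replaces the square $h_1,h_2<2$ by the largest possible region. It uses a different algorithm and requires $F_1,F_2$ to be defined on all of $H$. We do not treat the additional middle level of the triple hierarchical problem in [1].

(b) Passing to Gram matrices and multipliers is the lossless S-procedure used in [8–10]. Inequality (15) is a separation inequality of the kind used in projective splitting [21], and its weak limit is related to the demiclosedness principles of [22]. The third line of (14) is Yamada's hybrid steepest-descent step [13]. The hidden-ball argument is classical [23]. Realizing an arbitrary mapping as a partial gradient, as in Theorem 16, is a device found in [24]. The contribution here is the criterion of Definition 1, with the proof that it is both sufficient and necessary over all methods.

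(c) The classification concerns scalar couplings and unrelated mappings. Theorem 11 remains valid when mappings are repeated or belong to a special class. Such extra information may, however, make an irregular pattern solvable. The exponent in Theorem 11(iii) is not claimed to be optimal, and the lower bound in Theorem 12(iii) concerns outputs of bounded norm.
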